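# ON A HELLY-TYPE OPTIMALITY THEOREM AND SHARP TRADE-OFF BOUNDS FOR ROBUST MULTIOBJECTIVE OPTIMIZATION PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study an uncertain problem with $p\ge 2$ objectives on a Banach space of dimension $n\le\infty$, with compact convex uncertainty sets. The data satisfy the Lipschitz, regularity, semicontinuity and concavity hypotheses and the constraint qualification of Lee and Lee. For $n<\infty$, they showed that a properly robust efficient solution has positive KKT multipliers in one worst-case scenario. We determine how much more one scenario can certify. Let the worst-case scenarios form a set of dimension at most $q$. If, in a family of closed convex sets of robust objective multipliers, every $\min\{n,p-1,q\}+1$ members meet, then the multipliers of a single scenario meet all the members. This number is optimal. A refinement shows that a Geoffrion trade-off bound $M\ge1$ for the robust problem yields a bound $N$ in one scenario, where
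$$1+N=\min\{n,\,p-1,\,q+1\}\,(1+M).$$
The new bound holds to first order in general, and globally for convex data. Examples with interval uncertainty show that no smaller $N$ is possible. We also find the exact answers for objective-wise bounds and for trade-offs in the $r$-norm, $1<r\le\infty$. Finally, for uncertain linear programs it is NP-hard to distinguish whether some scenario has bound $0$ or no scenario has a bound below a fixed positive multiple of $p-1$.

2020 *Mathematics Subject Classification.* 90C29, 90C17, 90C46, 52A35.

*Key words and phrases.* Robust multiobjective optimization, proper efficiency, trade-off bound, worst-case scenario, Helly-type theorem.

## 1. Introduction

Let $X$ be a real Banach space of dimension $n\in\{1,2,\dots,\infty\}$, and let $p\ge2$ and $m\ge0$. We are concerned with the uncertain problem

$$\text{(UMP)}\qquad \text{Minimize}\ \ (f_1(x,u_1),\dots,f_p(x,u_p))\quad\text{subject to}\ \ g_j(x,v_j)\le0,\ j=1,\dots,m.$$

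A choice of all the parameters $u_i\in\mathcal U_i$ and $v_j\in\mathcal V_j$ is a *scenario*. With $\phi_i(x):=\max_{u_i\in\mathcal U_i}f_i(x,u_i)$, the robust counterpart is

$$\text{(RMP)}\qquad \text{Minimize}\ \ \phi(x):=(\phi_1(x),\dots,\phi_p(x))\quad\text{subject to}\ \ x\in\mathcal C,$$

where $\mathcal C:=\{x\in X\mid g_j(x,v_j)\le0\ \text{for all }v_j\in\mathcal V_j\text{ and all }j\}$.

Given a change $y\in\mathbb R^p$ of the objective values, its positive part $y^+$ records the losses and its negative part $y^-:=(-y)^+$ records the gains. We say that a subset of $\mathbb R^p$ has *Geoffrion bounds* $(M_1,\dots,M_p)\in\mathbb R^p_+$ if each of its points satisfies
$$y_i^-\le M_i\|y^+\|_\infty,\qquad i=1,\dots,p.$$
It has *$r$-bound* $M\ge0$ if each of its points satisfies
$$\|y^-\|_r\le M\|y^+\|_r .$$
Throughout, $1<r\le\infty$ and $1/r+1/s=1$. For $x^*\in\mathcal C$, put
$$Y:=\{\phi(x)-\phi(x^*)\mid x\in\mathcal C\}.$$
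Then $x^*$ is a *properly robust efficient solution* with constant $M$, in the sense of [10, 19], exactly when $Y$ has $\infty$-bound $M$. A $2$-bound $M$ corresponds to the Euclidean super efficiency constant $\sqrt{1+M^2}$ of [2].

When the data are concave in the parameters, robust optimality can be witnessed by one scenario. Results of this kind for $p=1$ are due to Beck and Ben-Tal [1], Jeyakumar, Li and Lee [13], and Lee and Son [20]. Kuroiwa and Lee [18] treated convex multiobjective problems. For locally Lipschitz data on $\mathbb R^n$, Lee and Lee [19, Theorems 3.6 and 3.7] proved that a properly robust efficient solution satisfies the KKT conditions of one worst-case scenario, with all objective multipliers positive. Later papers cover other subdifferentials, spaces and problem classes [3, 4, 9, 14, 21]. For problems without uncertainty, solutions with a prescribed constant $M$ are studied in [16, 22].

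The constant $M$ does not appear in the conclusions of [19], and we know of no work that compares it with the trade-offs in the chosen scenario. Adding up one multiplier vector per objective, as Geoffrion [10] does, gives a scenario with bound $N$, where $1+N=p(1+M)$. Our aim is to find the best possible result. Suppose that the worst-case scenarios at $x^*$ form a set of dimension at most $q\in\{0,1,\dots,\infty\}$, and put
$$d:=\min\{n,\ p-1,\ q+1\},\qquad \hat d:=\min\{n+1,\ p,\ q+1\}.\tag{1.1}$$
Under the hypotheses of [19], with compact uncertainty sets when $n=\infty$, we prove the following.

- A Helly-type theorem with the numbers $d$ and $\hat d$ gives one scenario whose multipliers meet each set of a given family (Theorem 3.1). The numbers are optimal (Remark 4.5).
- If $Y$ has $r$-bound $M>0$, then one worst-case scenario has $r$-bound $N$, where
$$1+N^s=\max\{d(1+M^s),\ \hat d\}.$$
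This holds to first order in general and globally for convex data (Theorem 3.5, Corollary 3.6). No smaller $N$ is valid, for any $X,p,q,r$ and $M$ (Theorem 4.4). Objective-wise bounds are determined exactly as well (Theorems 3.3 and 4.4).
- For uncertain linear programs with $M=0$, it is NP-hard to distinguish the case where some scenario has $r$-bound $0$ from the case where none has an $r$-bound below $c(p-1)^{1/s}$. Here $c>0$ is an absolute constant (Theorem 4.6).

Thus the loss is bounded independently of the numbers of objectives and constraints as soon as either $n$ or $q$ is finite.

Theorem 3.1 resembles the theorems of Horn [11] and Klee [17] on flats that meet all members of a family of convex sets. Here the flats are replaced by the multiplier sets of the scenarios. The proof borrows the fixed point scheme of the Gale–Nikaido–Debreu lemma [6] and the barycentric mappings of dimension theory [12].

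## 2. Preliminaries

This section collects our hypotheses, our notation and the classical tools we use. The dual space $X^*$ carries the weak* topology. We write $\mathbf e_i$ for the unit vectors and $\mathbf 1$ for the vector of ones, and we put $\Delta:=\{\mu\in\mathbb R^p_+\mid\sum_i\mu_i=1\}$. Inequalities between vectors are componentwise.

For a function $h(x,w)$, the symbols $h'_x$, $h^\circ_x$ and $\partial_xh$ denote the one-sided directional derivative, Clarke's directional derivative and Clarke's generalized gradient with respect to $x$; see [5].

We assume throughout that each pair $(h,\mathcal W)=(f_i,\mathcal U_i)$ or $(g_j,\mathcal V_j)$ has the following properties.

- **(C0)** $\mathcal W$ is a nonempty compact convex subset of a Hausdorff topological vector space. If $n<\infty$, it may be sequentially compact instead of compact.
- **(C1)** $h\colon X\times\mathcal W\to\mathbb R$ is upper semicontinuous.
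- **(C2)** Near each point of $X$, the functions $h(\cdot,w)$, $w\in\mathcal W$, have a common Lipschitz constant.
- **(C3)** $h'_x$ exists and equals $h^\circ_x$.
- **(C4)** The map $(x,w)\mapsto\partial_xh(x,w)$ is upper semicontinuous.
- **(C5)** Every function $h(x,\cdot)$ is concave.

Fix $x^*\in\mathcal C$. For such a pair, put $H(x):=\max_{w\in\mathcal W}h(x,w)$ and $\mathcal W(x):=\{w\mid h(x,w)=H(x)\}$. Let
$$G:=\{(w,\xi)\mid w\in\mathcal W(x^*),\ \xi\in\partial_xh(x^*,w)\},$$
and let $A$ be the projection of $G$ to $X^*$. The next lemma is essentially due to Lee and Son [20]. We include a proof because we need the set $G$ as well as $A$.

**Lemma 2.1.** *The sets $G$ and $A$ are nonempty and convex, and $A$ is compact. If $\mathcal W(x^*)$ has finite dimension, then $G$ is compact. For every $z\in X$,*
$$\limsup_{t\downarrow0}\frac{H(x^*+tz)-H(x^*)}{t}\le\max_{\xi\in A}\langle\xi,z\rangle.\tag{2.1}$$

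*Proof.* Clearly $G\ne\emptyset$. Let $(w,\xi)=\tau(w^1,\xi^1)+(1-\tau)(w^2,\xi^2)$ be a convex combination of points of $G$. By (C5), $w\in\mathcal W(x^*)$. Applying (C5) to the difference quotients and using (C3), we get
$$h'_x(x^*,w;z)\ge\tau h'_x(x^*,w^1;z)+(1-\tau)h'_x(x^*,w^2;z)\ge\langle\xi,z\rangle$$
for all $z$. So $G$ and $A$ are convex.

By (C4), the compact-valued map $\partial_xh$ has a closed graph. By (C1) and (C2), $G$ is therefore a closed subset of the product of $\mathcal W$ and a closed ball of $X^*$. This gives the compactness assertions. In the second case of (C0), we use that sequentially compact sets of finite dimension are compact.

Let $t_k\downarrow0$ realize the upper limit in (2.1), and take $w_k\in\mathcal W(x^*+t_kz)$. For large $k$, Lebourg's mean value theorem [5, Theorem 2.3.7] gives
$$H(x^*+t_kz)-H(x^*)\le h(x^*+t_kz,w_k)-h(x^*,w_k)=t_k\langle\xi_k,z\rangle,$$
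where $\xi_k\in\partial_xh(x_k,w_k)$ and $x_k\to x^*$. A subnet of $(w_k,\xi_k)$ converges to some $(w,\xi)$. Since $H$ is continuous by (C2), condition (C1) gives $w\in\mathcal W(x^*)$. Hence $(w,\xi)\in G$, and (2.1) follows. □

Number the constraints so that $\max_{v_j}g_j(x^*,v_j)=0$ exactly for $j\le\ell$, and write
$$(h_1,\dots,h_{p+\ell}):=(f_1,\dots,f_p,g_1,\dots,g_\ell).$$
Let $W_k,G_k,A_k$ be the sets $\mathcal W(x^*),G,A$ belonging to $h_k$, and put $\sigma_k(z):=\max_{\xi\in A_k}\langle\xi,z\rangle$. The points $w=(u_1,\dots,u_p,v_1,\dots,v_\ell)$ of $W:=\prod_kW_k$ are the *worst-case scenarios* at $x^*$. We fix $q\ge\dim W$ and define $d$ and $\hat d$ by (1.1).

**Definition 2.2** ([19])**.** The constraint qualification (ENMFCQ) holds at $x^*$ if some $\bar z\in X$ satisfies $g^\circ_{jx}(x^*,v_j;\bar z)<0$ for all $j\le\ell$ and all $v_j\in W_{p+j}$.

**Definition 2.3.** A *KKT triple* $(w,\xi,\pi)$ consists of $w\in W$, subgradients $\xi_k\in\partial_xh_k(x^*,w_k)$, and $\pi=(\mu,\lambda)\in\Delta\times\mathbb R^\ell_+$ such that $\sum_k\pi_k\xi_k=0$. We denote by $\Lambda(w)$ the set of all $\mu$ that occur in KKT triples with scenario $w$. The set of *robust objective multipliers* is $\Lambda:=\bigcup_{w\in W}\Lambda(w)$.

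Thus $\Lambda(w)$ is the convex set of those $\mu\in\Delta$ for which
$$0\in\sum_{i=1}^p\mu_i\partial_xf_i(x^*,u_i)+\sum_{j=1}^\ell\lambda_j\partial_xg_j(x^*,v_j)\quad\text{for some }\lambda\ge0 .$$
Complementary slackness is automatic.

**Lemma 2.4.** *Assume* (ENMFCQ)*. A vector $\pi\in\Delta\times\mathbb R^\ell_+$ occurs in a KKT triple if and only if*
$$\sum_k\pi_k\sigma_k(z)\ge0\quad\text{for all }z\in X.\tag{2.2}$$
*There is $R\ge1$ such that all these vectors lie in $\Delta\times[0,R]^\ell$. The set $\Lambda$ is compact and convex.*

*Proof.* By separation, (2.2) says that the compact convex set $\sum_k\pi_kA_k$ contains $0$. This is the first assertion. By (ENMFCQ) and compactness, $\sigma_{p+j}(\bar z)<0$ for $j\le\ell$. So (2.2) with $z=\bar z$ bounds $\lambda$. The solutions of (2.2) therefore form a compact convex set, and $\Lambda$ is its projection. □

**Definition 2.5.** For $w\in W$, let
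$$T(w):=\{y\in\mathbb R^p\mid\langle\mu,y\rangle\ge0\text{ for all }\mu\in\Lambda(w)\}.$$
We say that $w$ *certifies* given Geoffrion bounds, or a given $r$-bound, if $T(w)$ has them.

**Remark 2.6.** Suppose that $g'_{jx}(x^*,v_j;z)\le0$ for $j\le\ell$. Evaluating $\sum_k\pi_k\xi_k=0$ at $z$ shows that $(f'_{ix}(x^*,u_i;z))_i\in T(w)$. So a certified bound holds to first order in the scenario $w$.

If the data are convex in $x$, the subgradient inequality shows in the same way that $T(w)$ contains
$$Y(w):=\big\{(f_i(x,u_i)-f_i(x^*,u_i))_{i}\ \big|\ x\in X,\ g_j(x,v_j)\le0\text{ for }j\le\ell\big\}.$$
In that case a certified bound holds globally in the scenario $w$.

We shall use four classical theorems.

1. (Helly) A family of compact convex sets in $\mathbb R^k$ has a common point if every subfamily with at most $k+1$ members has one.
2. (Kakutani [15]) A set-valued map from a nonempty compact convex subset of $\mathbb R^k$ to itself has a fixed point if its graph is closed and its values are nonempty and convex.
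3. (Covering dimension [12]) Every open cover of a compact subset of $\mathbb R^q$ has a finite open refinement in which no point lies in more than $q+1$ members.
4. (Theorem of the alternative [7]) If finitely many convex functions $F_k\colon X\to\mathbb R$ are nowhere simultaneously negative, then $\sum_k\pi_kF_k\ge0$ on $X$ for some nonzero $\pi\ge0$.

## 3. Necessary optimality theorems

Different points of $\Lambda$ usually come from different scenarios. We first give a condition under which one scenario meets a whole family of requirements, each with its own multiplier.

**Theorem 3.1.** *Assume* (C0)–(C5)*, and let* (ENMFCQ) *hold at $x^*\in\mathcal C$. Let $\mathcal D$ be a nonempty family of closed convex subsets of $\Delta$ such that*

- **(H1)** *any $d$ or fewer members of $\mathcal D$ have a common point in $\Lambda$;*
- **(H2)** *any $\hat d$ or fewer members of $\mathcal D$ have a common point.*

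*Then there is $w\in W$ such that $\Lambda(w)\cap D\ne\emptyset$ for every $D\in\mathcal D$. In particular,* (H2) *alone suffices if the members of $\mathcal D$ are subsets of $\Lambda$.*

*Proof.* The last sentence follows from $d\le\hat d$. If $d\le q$, then $\hat d=d+1$. So there are three cases.

*Case 1: $d=p-1$ and $\hat d=p$.* Apply Helly's theorem to $\mathcal D\cup\{\Lambda\}$ in the affine hull of $\Delta$. It gives $\mu\in\Lambda$ lying in every member of $\mathcal D$. Take $w$ with $\mu\in\Lambda(w)$.

*Case 2: $d=n$ and $\hat d=n+1$.* Identify $X$ and $X^*$ with the Euclidean space $\mathbb R^n$. Let $B$ be its closed unit ball, and let $\mathbf A:=\prod_kA_k$. For $\xi\in\mathbf A$ and $D\in\mathcal D$, put
$$D_\xi:=\Big\{\sum_k\pi_k\xi_k\ \Big|\ \pi\in D\times[0,R]^\ell\Big\}.$$
These sets are compact and convex, and they all lie in one closed ball $E\subset\mathbb R^n$. For $z\in B$, put
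$$\theta(\xi,z):=R\sum_k\big(\sigma_k(z)-\langle\xi_k,z\rangle\big).$$
Each term of this sum is nonnegative. Define
$$F(\xi,z):=\{\eta\in E\mid\langle\eta,z\rangle\ge-\theta(\xi,z)\}\ \cap\ \bigcap_{D\in\mathcal D}D_\xi .$$

We claim that $F(\xi,z)\neq\emptyset$. By (H2), any $n+1$ or fewer of the sets $D_\xi$ meet. Now take at most $n$ members of $\mathcal D$. By (H1) and Lemma 2.4, there is $\pi=(\mu,\lambda)\in\Delta\times[0,R]^\ell$ satisfying (2.2), with $\mu$ in all these members. The point $\eta:=\sum_k\pi_k\xi_k$ lies in the corresponding sets $D_\xi$, and
$$\langle\eta,z\rangle=\sum_k\pi_k\sigma_k(z)-\sum_k\pi_k\big(\sigma_k(z)-\langle\xi_k,z\rangle\big)\ge-\theta(\xi,z).$$
The claim follows from Helly's theorem in $\mathbb R^n$.

Each map $\xi\mapsto D_\xi$ has a closed graph, and $\theta$ is continuous. So $F$ has a closed graph. Kakutani's theorem therefore applies on $B\times\mathbf A\times E$ to the map
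$$(z,\xi,\eta)\mapsto\Big(\operatorname*{argmin}_{z'\in B}\langle\eta,z'\rangle\Big)\times\Big(\prod_k\operatorname*{argmax}_{\xi'\in A_k}\langle\xi',z\rangle\Big)\times F(\xi,z).$$
At a fixed point we have $\theta(\xi,z)=0$, and hence $-\|\eta\|=\langle\eta,z\rangle\ge0$. Thus $\eta=0$, that is, $0\in D_\xi$ for every $D\in\mathcal D$. Choose $w_k$ with $(w_k,\xi_k)\in G_k$ for each $k$. Then $\Lambda(w)$ meets every $D$.

*Case 3: $d=q+1$.* Here $q$ is finite. Identify each $W_k$ affinely with a compact convex subset of $\mathbb R^{\dim W_k}$. Let
$$P:=\{(\pi,b)\mid b=(\pi_kw_k)_k\ \text{for some KKT triple }(w,\xi,\pi)\}.$$

The set $P$ is convex. Indeed, take two KKT triples $(w^1,\xi^1,\pi^1)$ and $(w^2,\xi^2,\pi^2)$, and $\tau\in[0,1]$. Put $\pi:=\tau\pi^1+(1-\tau)\pi^2$ and
$$(w_k,\xi_k):=\frac{\tau\pi_k^1\,(w_k^1,\xi_k^1)+(1-\tau)\pi_k^2\,(w_k^2,\xi_k^2)}{\pi_k}\qquad\text{if }\pi_k>0.$$
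If $\pi_k=0$, let $(w_k,\xi_k)$ be any point of $G_k$. Since each $G_k$ is convex, $(w,\xi,\pi)$ is a KKT triple, and it produces the required convex combination in $P$.

For $(\pi,b)\in P$ with $\pi=(\mu,\lambda)$, let
$$S(\pi,b):=\{w\in W\mid\pi_kw_k=b_k\text{ for all }k\}.$$
The map $S$ has nonempty convex values and a closed graph. Two points of $S(\pi,b)$ differ only in components with $\pi_k=0$. Therefore
$$w\in S(\pi,b)\ \Longrightarrow\ \mu\in\Lambda(w).\tag{3.1}$$

Suppose that the conclusion of the theorem fails. Then the sets
$$O_D:=\{w\in W\mid\Lambda(w)\cap D=\emptyset\},\qquad D\in\mathcal D,$$
cover $W$. They are open in $W$, because the KKT triples form a compact set by Lemmas 2.1 and 2.4. Take a finite open refinement $(O_t)_t$ in which no point lies in more than $q+1$ members. Choose $D_t\in\mathcal D$ with $O_t\subset O_{D_t}$, and a partition of unity $(\varphi_t)_t$ subordinate to $(O_t)_t$.

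For every nonempty set $I$ of at most $q+1$ indices, (H1) provides a point $\zeta_I\in P$ whose $\mu$-component lies in $\bigcap_{t\in I}D_t$. With the convention $\max\emptyset=0$, put
$$\beta_I(w):=\Big(\min_{t\in I}\varphi_t(w)-\max_{t\notin I}\varphi_t(w)\Big)^+,\qquad \zeta(w):=\frac{\sum_I\beta_I(w)\zeta_I}{\sum_I\beta_I(w)} .$$
The indices that maximize $\varphi_t(w)$ form a set $I$ with $|I|\le q+1$ and $\beta_I(w)>0$. So the denominator is positive, and $\zeta\colon W\to P$ is continuous.

Kakutani's theorem gives $w\in S(\zeta(w))$. By (3.1), the $\mu$-component $\mu$ of $\zeta(w)$ lies in $\Lambda(w)$. Let $t$ maximize $\varphi_t(w)$. Every $I$ with $\beta_I(w)>0$ contains $t$, so $\mu\in D_t$ by convexity. But $\varphi_t(w)>0$ gives $w\in O_{D_t}$, a contradiction. □

To apply Theorem 3.1, we translate trade-off bounds into properties of $\Lambda$. Put
$$T:=\{y\in\mathbb R^p\mid\langle\mu,y\rangle\ge0\text{ for all }\mu\in\Lambda\}.$$
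Part (ii) of the next lemma is a first-order form of Geoffrion's construction [10] of one multiplier vector per objective.

**Lemma 3.2.** *Assume* (ENMFCQ)*.*

(i) *Any Geoffrion bounds of $Y$, and any $r$-bound of $Y$, also hold for $T$.*

(ii) *If $T$ has Geoffrion bounds $(M_1,\dots,M_p)$, then for each $i$ there is $\mu^i\in\Lambda$ with $\mu^i_i\ge1/(1+M_i)$.*

*Proof.* (i) Each bound is an inequality $\Psi(y)\ge0$, where $\Psi(y)=M_i\|y^+\|_\infty-y_i^-$ or $\Psi(y)=M\|y^+\|_r-\|y^-\|_r$. In both cases $\Psi$ is continuous, nondecreasing and positively homogeneous.

Let $y\in T$ and $\varepsilon>0$. We claim that some $z\in X$ satisfies
$$\sigma_i(z)<y_i+\varepsilon\quad(i\le p),\qquad\sigma_{p+j}(z)<0\quad(j\le\ell).$$
Otherwise the theorem of the alternative gives a nonzero $\pi=(\mu,\lambda)\ge0$ with
$$\sum_k\pi_k\sigma_k(z)\ge\langle\mu,y+\varepsilon\mathbf 1\rangle\quad\text{for all }z\in X.$$
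Taking $z=\bar z$ shows that $\mu\ne0$, so we may assume $\mu\in\Delta$. By homogeneity (2.2) holds, and so $\mu\in\Lambda$. Taking $z=0$ gives $\langle\mu,y\rangle\le-\varepsilon$, which contradicts $y\in T$. This proves the claim.

For this $z$ and small $t>0$, inequality (2.1) and the continuity of the inactive robust constraints give $x^*+tz\in\mathcal C$ and
$$\phi(x^*+tz)-\phi(x^*)\le t(y+\varepsilon\mathbf 1).$$
Hence $\Psi(y+\varepsilon\mathbf 1)\ge0$. Now let $\varepsilon\downarrow0$.

(ii) Otherwise, by compactness, there is $\beta$ with $0<\beta<1/(1+M_i)$ such that $\mu_i\le\beta$ for all $\mu\in\Lambda$. Then $y:=\beta\mathbf 1-\mathbf e_i\in T$, while $y_i^-=1-\beta>M_i\beta=M_i\|y^+\|_\infty$. □

We can now prove an optimality theorem for properly robust efficient solutions that retains the trade-off constants.

**Theorem 3.3.** *Assume* (C0)–(C5)*, and let* (ENMFCQ) *hold at $x^*\in\mathcal C$. Suppose that $Y$ has Geoffrion bounds $(M_1,\dots,M_p)$. Let $N_1,\dots,N_p\ge0$ satisfy*
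$$\sum_{i\in I}\frac{1+M_i}{1+N_i}\le1\quad\text{for all }I\subset\{1,\dots,p\}\text{ with }|I|=d,\tag{3.2}$$
$$\sum_{i\in I}\frac{1}{1+N_i}\le1\quad\text{for all }I\subset\{1,\dots,p\}\text{ with }|I|=\hat d.\tag{3.3}$$
*Then there is one scenario $w\in W$ such that, for each $i$, some $\mu\in\Lambda(w)$ has $\mu_i\ge1/(1+N_i)$. This scenario certifies the Geoffrion bounds $(N_1,\dots,N_p)$.*

*Proof.* Let $D_i:=\{\mu\in\Delta\mid\mu_i\ge1/(1+N_i)\}$. Condition (3.3) gives (H2) for this family.

Take $\mu^i$ from Lemma 3.2. If $1\le|I|\le d$, then by (3.2) there are numbers $\tau_i\ge(1+M_i)/(1+N_i)$, $i\in I$, with sum $1$. The point $\sum_{i\in I}\tau_i\mu^i$ lies in $\Lambda\cap\bigcap_{i\in I}D_i$. So (H1) holds, and Theorem 3.1 provides $w$.

Let $y\in T(w)$ with $y_i<0$, and take $\mu\in\Lambda(w)\cap D_i$. Then $\mu_iy_i^-\le(1-\mu_i)\|y^+\|_\infty$, so $y_i^-\le N_i\|y^+\|_\infty$. □

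Conditions (3.2) and (3.3) hold when all $N_i$ are large, and the average of the $p$ multipliers in Theorem 3.3 is a strictly positive point of $\Lambda(w)$. So Theorem 3.3 contains [19, Theorem 3.6].

For finite $r$ we need a counterpart of Lemma 3.2 (ii).

**Lemma 3.4.** *Assume* (ENMFCQ)*, let $1<r<\infty$, and suppose that $T$ has $r$-bound $M$. For every $a\in\mathbb R^p_+$ there is $\nu\in\mathbb R_+\Lambda$ with*
$$\nu\ge a,\qquad\|\nu\|_s^s\le(1+M^s)\|a\|_s^s.$$

*Proof.* The cone $T$ has Geoffrion bounds $M_i=p^{1/r}M$. By Lemma 3.2 (ii), the closed convex cone $\mathbb R_+\Lambda$ contains a strictly positive vector.

Let $\nu$ minimize $\|\nu\|_s^s/s$ over this cone subject to $\nu\ge a$. Slater's condition holds. So there is $\gamma\in\mathbb R^p_+$, with $\gamma_k(\nu_k-a_k)=0$ for all $k$, such that the vector $y$ defined by $y_k:=\nu_k^{s-1}-\gamma_k$ satisfies
$$y\in T,\qquad\langle\nu,y\rangle=0.$$
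Since $(r-1)(s-1)=1$, we have $(y_k^+)^{r-1}\le\nu_k$. Also, $y_k<0$ forces $\nu_k=a_k$. Hence
$$\|y^+\|_r^r\le\langle\nu,y^+\rangle=\langle\nu,y^-\rangle=\langle a,y^-\rangle\le M\|a\|_s\|y^+\|_r ,$$
and so $\|y^+\|_r^r\le M^s\|a\|_s^s$.

If $\nu_k>a_k$, then $\gamma_k=0$ and $\nu_k^s=(y_k^+)^r$. Therefore $\|\nu\|_s^s\le\|a\|_s^s+\|y^+\|_r^r\le(1+M^s)\|a\|_s^s$. □

**Theorem 3.5.** *Assume* (C0)–(C5)*, and let* (ENMFCQ) *hold at $x^*\in\mathcal C$. Let $1<r\le\infty$, and suppose that $Y$ has $r$-bound $M$. If $N\ge0$ and*
$$1+N^s\ge\max\{d(1+M^s),\ \hat d\},\tag{3.4}$$
*then some $w\in W$ certifies the $r$-bound $N$.*

*Proof.* For $r=\infty$, apply Theorem 3.3 with $M_i=M$ and $N_i=N$. Now let $r<\infty$, and put $K:=(1+N^s)^{1/s}$. Consider the closed convex sets
$$D_a:=\{\mu\in\Delta\mid K\mu\ge\|\mu\|_s\,a\},\qquad a\in\mathbb R^p_+,\ \|a\|_s=1.$$
If $\nu\ge a$ and $\|\nu\|_s\le K$, then $\nu/\|\nu\|_1\in D_a$.

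Let $\bar a$ be the componentwise maximum of $k$ of the vectors $a$, so that $\|\bar a\|_s^s\le k$. For $k\le\hat d$, the choice $\nu=\bar a$ proves (H2). For $k\le d$, Lemmas 3.2 and 3.4 give $\nu\in\mathbb R_+\Lambda$ with $\nu\ge\bar a$ and $\|\nu\|_s^s\le d(1+M^s)\le K^s$. This proves (H1). By Theorem 3.1, there is $w\in W$ such that $\Lambda(w)$ meets every $D_a$.

Let $y\in T(w)$ with $y^-\ne0$. Choose $a\ge0$, supported on the negative coordinates of $y$, with $\|a\|_s=1$ and $\langle a,y\rangle=-\|y^-\|_r$. Take $\mu\in\Lambda(w)\cap D_a$ and put $\nu:=K\mu/\|\mu\|_s$. Then $\nu\ge a$, so
$$\|\nu-a\|_s^s\le\|\nu\|_s^s-\|a\|_s^s=N^s.$$
Since $\langle\nu,y\rangle\ge0$, we conclude that
$$\|y^-\|_r\le\langle\nu-a,y\rangle\le\langle\nu-a,y^+\rangle\le N\|y^+\|_r .\qquad\square$$

For convex problems these bounds are global.

**Corollary 3.6.** *Assume* (C0)–(C5)*. Let all $f_i$ and $g_j$ be convex in $x$, and suppose that the robust Slater condition holds: some $\hat x$ satisfies $g_j(\hat x,v_j)<0$ for all $j$ and all $v_j\in\mathcal V_j$.*

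(i) *If $Y$ has Geoffrion bounds $(M_i)$, and* (3.2) *and* (3.3) *hold, then $Y(w)$ has Geoffrion bounds $(N_i)$ for some $w\in W$.*

(ii) *If $Y$ has $r$-bound $M$ and* (3.4) *holds, then $Y(w)$ has $r$-bound $N$ for some $w\in W$.*

*Proof.* By convexity, (ENMFCQ) holds with $\bar z=\hat x-x^*$. Apply Theorems 3.3 and 3.5 and Remark 2.6. □

## 4. Examples and lower bounds

In this section all functions are linear in $x$ and affine in at most one parameter, which ranges over a compact interval. Hence (C0)–(C5) hold. We always take $x^*=0$, so that every constraint is active and every scenario is a worst-case scenario.

**Lemma 4.1.** *Let $\nu$ be a nonnegative vector and $i$ an index. Suppose that $y_i^-\le N\|y^+\|_r$ whenever $\langle\nu,y\rangle=0$ and $y_k\ge0$ for all $k\ne i$. Then $\nu_i>0$ and $\|\nu\|_s^s\le(1+N^s)\nu_i^s$.*

*Proof.* If $\nu_i=0$, then $y=-\mathbf e_i$ violates the hypothesis. Put $\alpha:=\sum_{k\ne i}\nu_k^s$; we may assume $\alpha>0$. Take $y_i:=-\alpha/\nu_i$ and $y_k:=\nu_k^{s-1}$ for $k\ne i$, with $y_k:=1$ if $s=1$. The hypothesis gives $\alpha/\nu_i\le N\alpha^{1/r}$, that is, $\alpha\le N^s\nu_i^s$. □

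**Example 4.2.** Let $\kappa_1,\dots,\kappa_d>0$ and $0<\varepsilon<1$. On $\mathbb R^d$, consider
$$f_i(x,u_i):=\kappa_i\big(u_ix_{i+1}-(1+u_i)x_i\big),\quad u_i\in[0,d/\varepsilon],\quad i=1,\dots,d-1,$$
$$f_d(x):=-\kappa_dx_d,\qquad f_{d+1}(x):=x_1,\qquad g_1(x):=-x_1 .$$
There are $d$ variables, $d+1$ objectives and $d-1$ parameters, and the robust Slater condition holds. With $u_d:=0$, define the probability vector $t$ by
$$t_i:=\frac1{1+u_i}\prod_{k<i}\frac{u_k}{1+u_k},\qquad i=1,\dots,d.$$
For $i<d$ we have $x_i=(u_ix_{i+1}-f_i/\kappa_i)/(1+u_i)$, and $x_d=-f_d/\kappa_d$. So $x\mapsto(f_1,\dots,f_d)$ is a bijection of $\mathbb R^d$, and $f_{d+1}=-\sum_{i\le d}t_if_i/\kappa_i$. Therefore
$$Y(u)=\{y\mid\langle\nu,y\rangle=0,\ y_{d+1}\ge0\},\qquad\nu:=\Big(\frac{t_1}{\kappa_1},\dots,\frac{t_d}{\kappa_d},1\Big).\tag{4.1}$$

Every probability vector $t$ with all $t_i\ge\varepsilon/d$ occurs, namely for $u_i=(t_{i+1}+\dots+t_d)/t_i$. Since $\phi(x)\ge f(x,u)$, each $y\in Y$ satisfies $\langle\nu,y\rangle\ge0$ for all these $t$. Taking $t=(1-\varepsilon)\mathbf e_i+(\varepsilon/d)\mathbf 1$, we obtain
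$$y_i^-\le\rho\,\kappa_i\|y^+\|_\infty\quad(i\le d),\qquad\text{where }\rho:=\frac{1+\varepsilon/\min_k\kappa_k}{1-\varepsilon}.$$
The constraint gives $y_{d+1}^-=0$. So $Y$ has Geoffrion bounds $(\rho\kappa_1,\dots,\rho\kappa_d,0)$ and $r$-bound $\rho\|\kappa\|_r$. Note that $\rho\to1$ as $\varepsilon\downarrow0$.

Now fix any scenario $u$. If $Y(u)$ has Geoffrion bounds $(N_i)$, then (4.1) and Lemma 4.1 give $\|\nu\|_1\le(1+N_i)\nu_i$ for $i\le d$. Hence
$$\sum_{i=1}^d\frac{1+\kappa_i}{1+N_i}\le\frac{\sum_{i\le d}(\nu_i+t_i)}{\|\nu\|_1}=1.\tag{4.2}$$
Suppose instead that all $\kappa_i$ equal $\kappa_1$ and that $Y(u)$ has $r$-bound $N$. Apply Lemma 4.1 to an index $i\le d$ with smallest $t_i$. Since $t_i\le1/d$, we get
$$1+N^s\ge d+(d\kappa_1)^s=d\,(1+\|\kappa\|_r^s).\tag{4.3}$$

**Example 4.3.** Let $\hat d\ge2$ and $L>1$. On $\mathbb R^{\hat d-1}$, consider the unconstrained problem with
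$$f_i(x,u_i):=u_ix_i,\quad u_i\in[1/L,L],\quad i<\hat d,\qquad f_{\hat d}(x):=-\sum_{i<\hat d}x_i .$$
The uncertain objectives have the same form as those of [19, Example 3.8]. Here $Y(u)$ is the hyperplane with normal $\nu=(1/u_1,\dots,1/u_{\hat d-1},1)$.

For every $i\le\hat d$, some scenario makes $\nu$ proportional to $\mathbf 1+(L-1)\mathbf e_i$. So each $y\in Y$ satisfies $Ly_i^-\le(\hat d-1)\|y^+\|_\infty$. For large $L$, the set $Y$ thus has any prescribed positive Geoffrion bounds or $r$-bound.

On the other hand, fix any scenario $u$. If $Y(u)$ has Geoffrion bounds $(N_i)$, or $r$-bound $N$, then summing the inequalities of Lemma 4.1 over $i$ gives, respectively,
$$\sum_{i=1}^{\hat d}\frac1{1+N_i}\le1\qquad\text{or}\qquad1+N^s\ge\hat d.\tag{4.4}$$

These examples show that the conditions of Section 3 are exact.

**Theorem 4.4.** *Fix a Banach space $X\neq\{0\}$, an integer $p\ge2$ and $q\in\{0,1,\dots,\infty\}$. Consider the problems* (UMP) *on $X$ that have $p$ objectives and at most $q$ interval parameters in total, are linear in $x$ and affine in the parameters, and satisfy the robust Slater condition. Let $x^*=0$.*

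(i) *Let $M_i>0$ and $N_i\ge0$ violate* (3.2) *or* (3.3)*. Then there is such a problem for which $Y$ has Geoffrion bounds $(M_i)$, but no $Y(w)$ has Geoffrion bounds $(N_i)$.*

(ii) *Let $1<r\le\infty$, and let $M>0$ and $N\ge0$ violate* (3.4)*. Then there is such a problem for which $Y$ has $r$-bound $M$, but no $Y(w)$ has $r$-bound $N$.*

*In particular, no scenario certifies the bounds $(N_i)$ in* (i) *or the bound $N$ in* (ii)*.*

*Proof.* By (1.1), each example uses at most $n$ variables, $p$ objectives and $q$ parameters. We transfer it to $X$ by reading the coordinates $x_i$ as linearly independent continuous linear functionals, and we add zero objectives until there are $p$.

(i) Renumber the objectives so that the violating set $I$ comes first. If (3.2) fails, use Example 4.2 with $\kappa_i=\tau M_i$. Choose $\tau<1$ so close to $1$ that (4.2) is false, and then choose $\varepsilon$ so small that $\rho\tau\le1$. If (3.3) fails, then $\hat d\ge2$; use Example 4.3 with large $L$ and apply (4.4).

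(ii) If $1+N^s<d(1+M^s)$, use Example 4.2 with $\kappa_i=\tau Md^{-1/r}$, so that $\|\kappa\|_r=\tau M$. Choose $\tau<1$ so that (4.3) is false, and then $\varepsilon$ so that $\rho\tau\le1$. If $1+N^s<\hat d$, use Example 4.3 with large $L$.

The last assertion follows from $Y(w)\subset T(w)$. □

**Remark 4.5.** The numbers in Theorem 3.1 are optimal for all $X$, $p$ and $q$.

If $d$ could be replaced by $d-1$ in (H1), the proof of Theorem 3.3 would give an $\infty$-bound $N$ with $1+N=\max\{(d-1)(1+M),\hat d\}$. For large $M$ this contradicts Theorem 4.4.

Next let $\hat d\ge2$, and take $M>0$ and $N$ with $1+N=(\hat d-1)(1+M)<\hat d$. Consider the problem given by Theorem 4.4 (i) for $M_i=M$ and $N_i=N$. As in the proof of Theorem 3.3, any $\hat d-1$ of the sets $D_i\cap\Lambda$ meet. Yet no $\Lambda(w)$ meets all of them. So $\hat d=\min\{n,p-1,q\}+1$ cannot be lowered in the last sentence of Theorem 3.1.

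A particular problem may have a scenario far better than the one guaranteed by Theorem 3.5. Our last result shows that this is hard to detect. Here $n$, $p$ and $m$ are part of the input.

**Theorem 4.6.** *There is an absolute constant $c>0$ such that the following task is NP-hard for each $r\in(1,\infty]$. The input is a problem* (UMP) *on $\mathbb R^n$ with integer data. Its objectives are linear and certain, and each constraint is linear in $x$ and affine in its parameter $v_j\in[0,1]$. The robust Slater condition holds, and at $x^*=0$ the set $Y$ has $r$-bound $0$. The task is to distinguish between the cases*

(A) *some $Y(w)$ has $r$-bound $0$;*

(B) *no $Y(w)$ has an $r$-bound smaller than $c(p-1)^{1/s}$.*

*Proof.* Consider formulas in conjunctive normal form in which every clause contains three distinct variables and every variable occurs in five clauses. Feige [8, Section 2.1] showed that, for some $\delta>0$, it is NP-hard to distinguish satisfiable formulas of this kind from those in which every assignment falsifies at least a fraction $\delta$ of the clauses.

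Let such a formula have $b$ clauses, and choose a prime $p$ with $b\le p\le2b$. Index the objectives by $\mathbb Z_p$, and identify the clauses with distinct elements of $\mathbb Z_p$. Let $\Gamma$ be the set of the $p(p-1)$ affine bijections of $\mathbb Z_p$. Any ordered pair of distinct elements is sent to any such pair by exactly one member of $\Gamma$.

For each $\gamma\in\Gamma$, introduce a real variable $x_{\gamma,a}$ for every literal $a$, and a real variable $x_{\gamma,C}$ for every clause $C$. The objectives are
$$f_i(x):=-\sum_{(\gamma,C):\ \gamma(C)=i}x_{\gamma,C},\qquad i\in\mathbb Z_p .$$
For each $\gamma$, the constraints are
$$x_{\gamma,C}-x_{\gamma,a}\le0\qquad\text{for every clause $C$ and every literal $a$ of }C,$$
$$v_{\gamma,a}\,x_{\gamma,a}+(1-v_{\gamma,a})\,x_{\gamma,\neg a}\le0,\quad v_{\gamma,a}\in[0,1],\qquad\text{for every Boolean variable }a.$$
This problem can be constructed in polynomial time. The point with all $x_{\gamma,a}=-1$ and all $x_{\gamma,C}=-2$ is a robust Slater point. Every robust feasible point satisfies $x\le0$. Hence $Y\subset\mathbb R^p_+$, and $Y$ has $r$-bound $0$.

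Suppose that the formula has a satisfying assignment. Put $v_{\gamma,a}=1$ for the true variables and $v_{\gamma,a}=0$ for the false ones. In this scenario $w$, feasibility forces $x_{\gamma,a}\le0$ for each true literal $a$, and hence $x_{\gamma,C}\le0$ for each clause $C$. So $Y(w)\subset\mathbb R^p_+$, and (A) holds.

Suppose now that every assignment falsifies at least $\delta b$ clauses, and let $w$ be any scenario. For each $\gamma$, define an assignment by declaring the variable $a$ true when $v_{\gamma,a}\ge1/2$. Let $F_i$ be the set of pairs $(\gamma,C)$ such that $\gamma(C)=i$ and $C$ is false under the assignment belonging to $\gamma$. Then $\sum_i|F_i|\ge\delta bp(p-1)$. Fix $i$ with
$$|F_i|\ge\delta b(p-1).$$
Each $\gamma$ occurs in at most one pair of $F_i$. Call two distinct clauses *neighbors* if they share a variable; a clause has at most $12$ neighbors. For each $(\gamma,C)\in F_i$, set

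- $x_{\gamma,C}=1$;
- $x_{\gamma,a}=1$ and $x_{\gamma,\neg a}=-1$ for the three literals $a$ of $C$;
- $x_{\gamma,C'}=-1$ for the neighbors $C'$ of $C$.

Set all other variables to $0$. The constraints of the first kind clearly hold. Those of the second kind hold in the scenario $w$, because a false literal has coefficient at most $1/2$. So $y:=f(x)$ lies in $Y(w)$.

We have $y_i=-|F_i|$. For $k\ne i$, the number $y_k$ counts the triples $(\gamma,C,C')$ such that $(\gamma,C)\in F_i$, $C'$ is a neighbor of $C$, and $\gamma(C')=k$. The pair $(C,C')$ determines $\gamma$, so $0\le y_k\le12b$. Consequently every $r$-bound $N$ of $Y(w)$ satisfies
$$\delta b(p-1)\le\|y^-\|_r\le N\|y^+\|_r\le12b\,N(p-1)^{1/r}.$$
Thus (B) holds with $c=\delta/12$. □

**Remark 4.7.** The order $(p-1)^{1/s}$ in Theorem 4.6 is optimal. For the inputs considered there, Lemma 3.2 gives $\Lambda=\Delta$. With $\mu=\mathbf 1/p$, the KKT conditions form a feasible system of linear equations and inequalities in the unknowns $\lambda_j$ and $\lambda_jv_j$. So linear programming finds, in polynomial time, a scenario $w$ with $\mathbf 1/p\in\Lambda(w)$. When $1+N^s=p$, the point $\mathbf 1/p$ lies in all the sets $D_a$ of Theorem 3.5, or, for $r=\infty$, in all the sets $D_i$ of Theorem 3.3. Hence $Y(w)$ has $r$-bound $(p-1)^{1/s}$.
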